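\documentclass[parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\Var{\operatorname{Var}}
\newcommand\err{\operatorname{err}}
\newcommand\sgn{\operatorname{sign}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\title{Lower Bounds for Privately Learning Deep ReLU Networks via Random Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-margin linear classifiers can be learned from few examples, and this remains true under differential privacy. Without privacy, deep ReLU networks have a similar guarantee: if a network with $L$ hidden layers and unit $\ell_1$ path norm separates data in $[-1,1]^d$ with margin $\gamma$, then $\mathcal{O}((L+\log d)/\gamma^2)$ examples suffice. We prove that this guarantee has no private counterpart, even up to a polynomial loss. On problems that need only $\gamma^{-\mathcal{O}(1)}$ examples without privacy, every private learner needs $\exp(\Omega(\log^2(1/\gamma)))$. The bound holds under \textit{approximate} differential privacy, for learners with \textit{arbitrary} hypotheses and unlimited running time. Combined with an upper bound obtained by sampling paths, it shows that private margin bounds polynomial in $1/\gamma$ and $\log d$ exist if and only if $L=\mathcal{O}(\log(1/\gamma))$. Our main tool is a general theorem that extends packing arguments from pure to approximate privacy when the unknown parameter reaches the data through erasures of unknown rate.
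\end{abstract}

\section{Introduction}

For linear classifiers, the sample complexity of learning is governed by the ratio of the norm of the weights to the margin. Differential privacy leaves this picture intact, since large-margin halfspaces can be learned privately with a number of examples polynomial in the same ratio \cite{NUZ20,BMS22a}. For deep networks, a classical substitute for the norm is the $\ell_1$ path norm, which sums the absolute products of weights over all paths from input to output \cite{Bar98,NTS15}. Networks with $L$ hidden layers, $d$ inputs and unit path norm can be learned at margin $\gamma$ from $\mathcal{O}((L+\log d)/\gamma^2)$ examples, however wide they are \cite{GRS18,BK19}.

Bassily, Mohri and Suresh \cite{BMS22b} asked whether such size-free margin guarantees for neural networks can be achieved privately. They phrased the question for Frobenius norms. In this paper, we take it up for the path norm and determine exactly when a polynomial guarantee exists. Our main result is that, for every $k\le L$ and with $\log d=\mathcal{O}(L)$,
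\begin{align}
\text{private learning at margin }\ \gamma=\frac{4^{-k-1}}{L+3}\ \text{ requires }\ n=\Omega\bigg(\binom{L}{k}^{1/2}\bigg)\ \text{ examples.}
\label{eq:intro}
\end{align}
Here privacy means $(\epsilon,\delta)$-differential privacy with $\epsilon\le 1$ and $\delta\le 1/(16n)$, and the learner may output any classifier. For fixed $k$, this compares $\Omega(L^{k/2})$ examples with privacy to $\mathcal{O}(L^3)$ without. For $k$ of order $\log L$, it gives the lower bound $\exp(\Omega(\log^2(1/\gamma)))$. Thus no private bound is polynomial in $1/\gamma$, $L$ and $\log d$.

The difficulty lies in allowing both $\delta>0$ and arbitrary hypotheses. Packing arguments handle arbitrary hypotheses, but in general they fail for $\delta>0$ \cite{BNS16}. Fingerprinting arguments \cite{BUV14,SU17} handle $\delta>0$, but they correlate the output with the unknown parameter, and an arbitrary classifier need not exhibit an estimate of that parameter. We combine the two. We split the parameter into many pieces, and let each example reveal each piece with an unknown probability. The square root of the output distribution of a private algorithm is then close to a \emph{low-degree} function of the pieces. Such a function cannot concentrate on a very small set, so a packing bound is again enough.

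To obtain the packing bound, we build a network in which the input switches on $k$ of the $L$ layers, while the other layers pass the signal along without loss. A classifier that works for most of the $\binom Lk$ choices must, in effect, know a comparable number of first-layer weights.

\subsubsection*{Organization and our contributions}
\begin{itemize}
\item In Section 2, we define the learning problem and recall the non-private margin bound and the packing argument.
\item In Section 3, we introduce erasure families and prove a packing theorem for them under approximate privacy. This section is not specific to neural networks.
\item In Section 4, we construct an erasure family that is separated by deep networks of small path norm, and on which any single classifier is almost never accurate.
\item In Section 5, we deduce \eqref{eq:intro} and show that polynomial private margin bounds exist precisely up to depth $\mathcal{O}(\log(1/\gamma))$. We also give consequences for replicable learning and partial concept classes, and compare with known bounds.
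\item In Section 6, we describe what our results leave unresolved.
\end{itemize}

\section{Setup and Background}

We consider binary classification with inputs $x\in[-1,1]^d$ and labels $y\in\{\pm1\}$. The error of a classifier $h$ on a distribution $D$ is $\err_D(h)=\P_{(x,y)\sim D}(h(x)\neq y)$. We write $[m]=\{1,\dots,m\}$, and $\log$ is to base two. Our networks have $L\ge1$ hidden layers of arbitrary widths and a scalar output,
\begin{align}
f(x;W)=W_{L+1}\phi(W_L\phi(\cdots\phi(W_1x))),\qquad \phi(z)=\max(z,0).
\end{align}

\subsection{The path norm and margin bounds}

The \emph{path norm} $\mathscr{V}(W)$ is the sum of the entries of $|W_{L+1}|\cdots|W_1|$, where absolute values are taken entrywise. Let $\mathcal{F}_{L,d}$ be the class of networks with $\mathscr{V}(W)\le1$. By rescaling units, this is also the class in which the incoming weights of every unit have $\ell_1$ norm at most one \cite{NTS15,BK19}. Inserting an identity matrix after the last hidden layer shows that $\mathcal{F}_{L,d}\subseteq\mathcal{F}_{L+1,d}$.

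\begin{definition}
A distribution $D$ is \emph{$(L,\gamma)$-separable} if some $f\in\mathcal{F}_{L,d}$ satisfies $yf(x)\ge\gamma$ almost surely. An algorithm is an \emph{$(L,\gamma)$-learner} with $n\geq 1$ examples if, for every $(L,\gamma)$-separable $D$, given $S\sim D^n$ it returns with probability at least $1/2$ a classifier $h$ with $\err_D(h)\le1/4$.
\end{definition}

The classifier need not be a network. Any margin bound in the usual sense yields such a learner once its complexity term falls below $1/4$. Without privacy, the following is known.

\begin{theorem}[\cite{GRS18}, Theorem 2; \cite{BK19}, Corollary 2]
\label{thm:nonprivate}
The empirical Rademacher complexity of $\mathcal{F}_{L,d}$ on any $n$ points is $\mathcal{O}(\sqrt{(L+\log d)/n})$. Hence there is an $(L,\gamma)$-learner with $\mathcal{O}((L+\log d)/\gamma^2)$ examples.
\end{theorem}

\subsection{Privacy and packing}

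An algorithm $\mathcal{M}$ is \emph{$(\epsilon,\delta)$-private} \cite{DMNS06,DKMMN06} if
\begin{align}
\P(\mathcal{M}(S)\in E)\le e^\epsilon\,\P(\mathcal{M}(S')\in E)+\delta
\end{align}
for all events $E$ and all datasets $S,S'$ that differ in one example. Privacy is called \emph{pure} if $\delta=0$ and \emph{approximate} otherwise.

The packing argument \cite{HT10,BNS13} goes as follows. Let the data be drawn from $D_\theta$ for a random parameter $\theta$, and suppose that each fixed output is good for at most a $\beta$ fraction of the parameters. Comparing the dataset with a fixed one shows that an $(\epsilon,0)$-private algorithm succeeds with probability at most $e^{\epsilon n}\beta$. For $\delta>0$, no such bound holds in general. For instance, if each example reveals $\theta$ exactly, then $\theta$ can be released from $\mathcal{O}(\log(1/\delta)/\epsilon)$ examples, however small $\beta$ is \cite{BNS16}. In the next section, we identify a structure that rules this out.

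\section{Random Erasures and Stable Algorithms}

Throughout this section, examples lie in a finite set $\mathcal{Z}$ and outputs lie in a finite set $\mathcal{H}$.

\subsection{Private algorithms can be made stable}

We represent the output distribution of $\mathcal{M}$ on a dataset $S$ by the unit vector
\begin{align}
\Phi(S)=\Big(\sqrt{\P(\mathcal{M}(S)=h)}\Big)_{h\in\mathcal{H}},
\end{align}
where the probability is over the coins of $\mathcal{M}$.

\begin{definition}
An algorithm on $N$ examples is \emph{$\kappa$-stable} if $\E\|\Phi(S)-\E\Phi(S)\|_2^2\le\kappa$ whenever $S\sim D^N$ for a distribution $D$ on $\mathcal{Z}$.
\end{definition}

Privacy is known to imply distributional stability at a quadratic cost in sample size \cite{BGH23}. We need the following form of this principle, which has a short direct proof.

\begin{lemma}
\label{lem:stable}
Let $\mathcal{M}$ be $(\epsilon,\delta)$-private on $n$ examples. Let $\mathcal{M}'$ split $nr$ examples into $n$ groups of size $r$, choose one example uniformly from each group, and run $\mathcal{M}$ on the chosen examples. Then $\mathcal{M}'$ is $(ne^\epsilon/r+2n\delta)$-stable. For every $D$, its output on $D^{nr}$ has the same law as that of $\mathcal{M}$ on $D^n$.
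\end{lemma}
\begin{proof}
See \ref{app:stable}.
\end{proof}

\subsection{Packing bounds for erasure families}

Fix positive integers $m,B,R$, and let
\begin{align}
\Lambda=\Big\{\sin^2\Big(\frac{\pi i}{2R}\Big): i=0,1,\dots,R\Big\}.
\end{align}
A \emph{key} is a vector $\theta=(\theta_1,\dots,\theta_m)$ of pairs $\theta_j=(p_j,a_j)\in[B]\times\Lambda$. We call $j$ a \emph{block}, $p_j$ its \emph{pointer} and $a_j$ its \emph{rate}. Let $\nu$ be the uniform distribution on keys. A \emph{view} of $\theta$ is a random vector $\omega\in([B]\cup\{\bot\})^m$ with independent coordinates, where $\omega_j=p_j$ with probability $a_j$ and $\omega_j=\bot$ otherwise.

\begin{definition}
Distributions $(D_\theta)$ on $\mathcal{Z}$ form an \emph{erasure family} if a draw from $D_\theta$ is obtained by applying a fixed randomized map, not depending on $\theta$, to a fresh view of $\theta$.
\end{definition}

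A few views already reveal most of the pointers. However, $N$ views cannot reliably distinguish neighboring rates when $R\ge\pi\sqrt N$, and at rate zero they say nothing about the pointer. Any two values of $\theta_j$ are therefore joined by a chain of steps that are hard to detect. The next lemma quantifies this.

\begin{lemma}
\label{lem:gap}
Let $R\ge\pi\sqrt N$ and $\theta\sim\nu$, and let $\Omega_j=(\omega^1_j,\dots,\omega^N_j)$ collect the $j$th coordinates of $N$ independent views of $\theta$. For every $g:[B]\times\Lambda\to\R$,
\begin{align}
\Var\big(\E[g(\theta_j)\mid\Omega_j]\big)\le\Big(1-\frac{1}{8(R+1)^2}\Big)\Var\big(g(\theta_j)\big).
\end{align}
\end{lemma}
\begin{proof}
See \ref{app:gap}.
\end{proof}

This contraction compounds across blocks, so it suppresses any component of the output distribution that involves many more than $R^2$ blocks at once. We obtain the following packing theorem.

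\begin{theorem}
\label{thm:packing}
Let $(D_\theta)$ be an erasure family with $R\ge\pi\sqrt N$, and let $\mathcal{M}$ be a $\kappa$-stable algorithm on $N$ examples. For each $h\in\mathcal{H}$, let $G_h$ be a set of keys with $\nu(G_h)\le\beta$. If $\theta\sim\nu$ and $S\sim D_\theta^N$, then for every integer $s\ge1$,
\begin{align}
\sqrt{\P\big(\theta\in G_{\mathcal{M}(S)}\big)}\le\sqrt\kappa+\exp\Big(-\frac{s}{16(R+1)^2}\Big)+\sqrt{\beta\,\big(mB(R+1)\big)^s}.
\label{eq:packing}
\end{align}
\end{theorem}
\begin{proof}
See \ref{app:packing}.
\end{proof}

We will take $R$ of order $\sqrt N$, $s$ of order $N$, and $N$ of order $n^2$. Up to logarithmic factors, a packing that forces $n\gtrsim\log(1/\beta)$ under pure privacy then forces $n\gtrsim\sqrt{\log(1/\beta)}$ under approximate privacy.

\subsection{Comparison to existing techniques}

Drawing unknown rates from a prior is the central device of fingerprinting, and $\Lambda$ is a discrete form of the prior of Tardos \cite{Tar08}. Fingerprinting was brought to approximate privacy in \cite{BUV14}. Steinke and Ullman \cite{SU17} used it to show that privately selecting $q$ high-mean coordinates takes at least of order $\sqrt q$ examples. Their result is the closest to Theorem \ref{thm:packing}, but it concerns algorithms that name the selected coordinates. Theorem \ref{thm:packing} uses nothing about the output beyond the measures of the sets $G_h$, which is what lets us treat arbitrary classifiers.

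The proof draws on the theory of extracting common randomness from correlated sources \cite{Wit75,BM11}. In particular, the action of a product channel on the Efron--Stein decomposition is standard \cite{Mos10}. In our setting, the two parties are one who holds the key and one who holds the sample, and stability says that they nearly agree on a distribution over outputs.

\section{A Hard Family of Deep Networks}
\label{sec:family}

Fix integers $1\le k\le L$, and put
\begin{align}
Q=\binom Lk,\qquad \eta=4^{-k-1},\qquad T=\frac{128L}{\eta^{2}},\qquad m=4^LT,\qquad B=(100m)^2.
\end{align}

\subsection{Hiding a bit in a tree}

Consider the complete $4$-ary tree with its leaves at height $0$ and its root at height $L$. A \emph{pattern} is a set $A\subseteq[L]$ of heights. Given $A$ and a bit $t\in\{0,1\}$ at the root, we assign a bit $t_v$ to every node $v$ from the top down. Suppose that $v$ has height $\ell\ge1$.
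\begin{itemize}
\item If $\ell\notin A$, all four children of $v$ receive $t_v$.
\item If $\ell\in A$, we draw a fresh uniform bit $b$, and set $b'=b$ if $t_v=1$ and $b'=1-b$ if $t_v=0$. The children receive $b,\ b',\ 1-b,\ 1-b'$, in this order.
\end{itemize}
Let $z$ be the vector of bits at the leaves.

One network recovers $t$ from $z$ for all patterns, provided that it receives the pattern as part of its input. Let $\Delta_\ell=4^{-|A\cap[\ell]|}$, with $\Delta_0=1$, and define the \emph{controls}
\begin{align}
c_\ell=\tfrac12\Delta_{\ell-1}\one(\ell\in A)\quad(\ell\in[L]),\qquad c_{L+1}=\tfrac12\Delta_L.
\end{align}
Given real values $F_v$ at the leaves, define, for a node $v$ of height $\ell$ with children $v_1,\dots,v_4$,
\begin{align}
F_v=\frac12\,\phi\Big(\frac{F_{v_1}+F_{v_2}}{2}-c_\ell\Big)+\frac12\,\phi\Big(\frac{F_{v_3}+F_{v_4}}{2}-c_\ell\Big).
\label{eq:recursion}
\end{align}
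If $F_v=z_v$ at every leaf, then
\begin{align}
F_v=\Delta_\ell\,t_v\quad\text{for every node $v$ of height $\ell$.}
\label{eq:exact}
\end{align}
This follows by induction. For $\ell\notin A$, the recursion averages four equal nonnegative numbers. For $\ell\in A$, it gives $\frac14\Delta_{\ell-1}\big(bb'+(1-b)(1-b')\big)=\Delta_\ell t_v$.

On the other hand, a fixed set of leaves is useful for only a few patterns.

\begin{lemma}
\label{lem:hiding}
For every set $Y$ of leaves, there are at most $|Y|$ patterns $A$ for which the law of $(z_v)_{v\in Y}$ depends on the root bit $t$.
\end{lemma}
\begin{proof}
See \ref{app:hiding}.
\end{proof}

The counting behind this lemma is akin to order shattering \cite{ARS02} and to the lower bound for universal trees \cite{CDF19}.

\subsection{Hiding the leaves among the inputs}

Assign $T$ of the $m$ blocks to each leaf, and let $\lambda(j)$ be the leaf of block $j$. For any $R$, we define an erasure family by turning a view $\omega$ into an example as follows.
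\begin{enumerate}
\item Draw a uniform pattern $A$ of size $k$ and a uniform bit $t$, and generate $z$.
\item Form $\xi\in\{\pm1\}^{m\times B}$ by setting $\xi_{j,i}=1$ if $\omega_j=i$ and $z_{\lambda(j)}=1$. All other entries are independent uniform signs.
\item Output $x=(\xi,c_1,\dots,c_{L+1})$ and $y=2t-1$.
\end{enumerate}
Given $\theta$ and $(A,t,z)$, the entries of $\xi$ are independent. The entry $\xi_{j,p_j}$ has mean $a_jz_{\lambda(j)}$, and all other entries have mean zero. Since $m\le2^{7L+11}$, the input has $mB+L+1\le2^{21L+48}$ coordinates, and we pad it with zeros if $d$ is larger. All inputs lie in a finite set $\mathcal{X}_0$ that depends on neither $\theta$ nor $R$.

For $p\in[B]^m$, let $f_p(x)=F_{\mathrm{root}}-c_{L+1}$, where the recursion \eqref{eq:recursion} is started from the leaf values
\begin{align}
F_v=\frac2T\sum_{j:\lambda(j)=v}\xi_{j,p_j}.
\label{eq:leaves}
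\end{align}

\begin{lemma}
\label{lem:margin}
Each $f_p/(L+3)$ agrees on $\mathcal{X}_0$ with a network in $\mathcal{F}_{L,d}$. If $\theta=(p,a)\sim\nu$ and $(x,y)\sim D_\theta$, then $\P\big(yf_p(x)<\eta\big)\le10^{-4}\,2^{-L}$.
\end{lemma}
\begin{proof}
See \ref{app:margin}.
\end{proof}

Our last ingredient is the packing bound. Its proof uses the decomposition into fixed and dense blocks from query-to-communication lifting \cite{GLM16,GPW17}.

\begin{lemma}
\label{lem:small}
For every $h:\mathcal{X}_0\to\{\pm1\}$, the set $G_h=\{\theta:\err_{D_\theta}(h)\le1/3\}$ satisfies $\nu(G_h)\le B^{-Q/20}$.
\end{lemma}
\begin{proof}
See \ref{app:small}.
\end{proof}

\section{Implications for Private Sample Complexity}

\subsection{Lower bounds}

Applying Theorem \ref{thm:packing} to the family above gives our main result.

\begin{theorem}
\label{thm:main}
Let $1\le k\le L$, $0<\gamma\le4^{-k-1}/(L+3)$ and $d\ge2^{21L+48}$. If an $(L,\gamma)$-learner with $n$ examples is $(\epsilon,\delta)$-private for some $\delta\le1/(16n)$, then
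\begin{align}
n\ge\frac{e^{-\epsilon/2}}{700}\binom Lk^{1/2}.
\end{align}
\end{theorem}
\begin{proof}
See \ref{app:main}.
\end{proof}

The networks $f_p$ differ only in their first layer, so the bound holds even if all later layers are public. Some restriction on $\delta$ is necessary, since running a non-private learner on $n_0$ of the $n$ examples, chosen at random, is $(0,n_0/n)$-private.

\begin{corollary}
\label{cor:superpoly}
Let $\Gamma=1/\gamma$ exceed a sufficiently large absolute constant, and let $\log\Gamma\le L\le\sqrt\Gamma$ and $d=2^{21L+48}$. Every $(1,1/(16n))$-private $(L,\gamma)$-learner with $n$ examples has
\begin{align}
n\ge\frac1{1200}\,\Gamma^{\frac1{12}\log(5L/\log\Gamma)}.
\end{align}
For $L=\lfloor\sqrt\Gamma\rfloor$ this is $\exp(\Omega(\log^2\Gamma))$, whereas $\mathcal{O}(\Gamma^{5/2})$ examples suffice without privacy.
\end{corollary}
\begin{proof}
Take $k=\lfloor(\log\Gamma)/5\rfloor$. For large $\Gamma$, we have $4^{k+1}(L+3)\le\Gamma$ and $k\ge(\log\Gamma)/6$. Apply Theorem \ref{thm:main} with $\binom Lk\ge(L/k)^k\ge(5L/\log\Gamma)^{(\log\Gamma)/6}$. The last claim follows from Theorem \ref{thm:nonprivate}.
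\end{proof}

\begin{remark}[Replicability]
The proof uses privacy only through stability. Under the conditions on $k,\gamma,d$ in Theorem \ref{thm:main}, it also shows that a $1/4$-replicable learner, in the sense of \cite{ILPS22}, needs more than $\binom Lk/50000$ examples. See \ref{app:replicable}.
\end{remark}

\subsection{The depth threshold}

The exponent in Corollary \ref{cor:superpoly} is unbounded as soon as $L/\log\Gamma$ is unbounded. To see that this is the right threshold, we need an upper bound for smaller depths. Barron and Klusowski \cite{BK18} and Theisen et al.\ \cite{TKW19} approximate a network by sampling from the Markov chain of its normalized path weights, and then count the possible outcomes. We combine this with multilevel Monte Carlo \cite{Gil08}, as used for nested expectations in \cite{SW23}. The result is a finite set of classifiers that depends on neither the data nor the widths, from which one can select privately.

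\begin{theorem}
\label{thm:upper}
For $\gamma,\alpha,\epsilon\in(0,1]$ and $\beta\in(0,1/2]$, there is an $(\epsilon,0)$-private algorithm that achieves error at most $\alpha$, with probability at least $1-\beta$, on every $(L,\gamma)$-separable distribution, using
\begin{align}
\mathcal{O}\bigg(\Big(\frac{216^L\log(2d)\log(2/\alpha)}{\gamma^4}+\log\frac1\beta\Big)\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big)\bigg)
\end{align}
examples.
\end{theorem}
\begin{proof}
See \ref{app:upper}.
\end{proof}

\begin{corollary}
\label{cor:threshold}
Let the depth $L(\gamma)$ be any function of the margin. The following are equivalent.
\begin{enumerate}
\item[(i)] $L(\gamma)=\mathcal{O}(\log(1/\gamma))$ as $\gamma\to0$.
\item[(ii)] For all $d$ and all small $\gamma$, there is a $(1,0)$-private $(L(\gamma),\gamma)$-learner whose sample size $n$ is bounded by a fixed polynomial in $1/\gamma$ and $\log(2d)$.
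\item[(iii)] The same holds with $(1,1/(16n))$-privacy.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:upper} shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, put $L'=\min(L(\gamma),\lfloor\sqrt\Gamma\rfloor)$. Then $L'/\log\Gamma\to\infty$ along some sequence $\gamma\to0$. An $(L(\gamma),\gamma)$-learner is also an $(L',\gamma)$-learner. By Corollary \ref{cor:superpoly}, it needs $\Gamma^{\omega(1)}$ examples along this sequence, with $\log d=\mathcal{O}(\sqrt\Gamma)$. Hence (iii) fails.
\end{proof}

\subsection{Comparison to Existing Bounds for Private Learning}

The private margin bound for networks in \cite{BMS22a} assumes bounded Frobenius norms and sigmoid activations. It is free of the input dimension, but grows with the width and exponentially with the depth. Without privacy, the exponential depth factor in the path norm bound of \cite{NTS15} turned out to be removable \cite{GRS18,BK19}. Theorem \ref{thm:main} shows that the analogous improvement is impossible under privacy: the factor $216^L$ in Theorem \ref{thm:upper} cannot be replaced by any polynomial in $L$, $1/\gamma$ and $\log d$.

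Under pure privacy, sample complexity is characterized by the representation dimension \cite{BNS13}, or equivalently by one-way communication complexity \cite{FX15}. These quantities can be far larger than the sample complexity under approximate privacy, as happens for thresholds \cite{BNS16}. Lemma \ref{lem:small} is a bound of this type, and on its own it would apply only to pure privacy.

Under approximate privacy and with arbitrary hypotheses, the general lower bound beyond the VC dimension is $\Omega(\log^*\mathrm{Ldim})$, where $\mathrm{Ldim}$ is the Littlestone dimension and $\log^*$ is the iterated logarithm \cite{ABLMM22}. It extends to partial concept classes \cite{FHMST24}, the framework of \cite{AHHM21} that captures margin assumptions. For our networks, this bound is only of order $\log^*L$ at most. Alon et al.\ \cite{ABLMM22} asked whether a number of examples polynomial in the VC dimension and $\log^*\mathrm{Ldim}$ always suffices. Their question concerns total classes, which we do not address. Corollary \ref{cor:superpoly} shows that the answer is negative for partial classes, as we explain in \ref{app:partial}. We are not aware of an earlier superpolynomial gap between non-private and approximately private learning for a norm-bounded class of networks.

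\section{Conclusions and Future Directions}

We showed that packing arguments apply under approximate privacy to erasure families, and used this to prove that the margin bound for the path norm has no polynomial private analogue. Polynomial bounds exist exactly when the depth is at most logarithmic in the inverse margin. We close with three questions that this paper does not answer.

\textbf{Sharper exponents.} Our bounds locate the threshold, but they do not match beyond it, and we have not optimized the power of $\gamma$ in Theorem \ref{thm:upper}. Our construction also uses $\log d$ of order $L$, and it would be useful to know how the cost of privacy behaves in lower dimension.

\textbf{Other norms.} The networks of Section \ref{sec:family} are wide, and the product of their Frobenius norms is much larger than their path norm. Our lower bound therefore says nothing about the Frobenius formulation in \cite{BMS22b}.

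\textbf{Total concept classes.} Theorem \ref{thm:packing} applies to any erasure family. The margin serves only to keep the non-private sample complexity small in the presence of erasures. An erasure family with a comparable packing bound, labeled by a total class of small VC dimension, would bear directly on the question of \cite{ABLMM22}.

\appendix

\section{Proofs of main results}

\subsection{Proof of Lemma \ref{lem:stable}}
\label{app:stable}

If $S\sim D^{nr}$, the chosen examples have law $D^n$, which proves the second claim. For the first, let $\Phi$ be the vector associated with $\mathcal{M}'$. The groups are independent, so the Efron--Stein inequality gives
\begin{align}
\E\|\Phi-\E\Phi\|_2^2\le\sum_{i=1}^n\E\sum_{h\in\mathcal{H}}\Var_i(\Phi_h),
\label{eq:es}
\end{align}
where $\Var_i$ is the variance over group $i$ with the other groups fixed.

Fix $i$ and the other groups. For $\zeta\in\mathcal{Z}$, let $P_\zeta$ be the output distribution when $\zeta$ is the example chosen from group $i$. Let $\bar P=\E_{\zeta\sim D}P_\zeta$, and let $\hat P$ be the average of $P_\zeta$ over the $r$ examples in group $i$, so that $\Phi_h^2=\hat P(h)$. Averaging the definition of privacy gives $P_\zeta(E)\le e^\epsilon\bar P(E)+\delta$ for every event $E$. Hence we can write
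\begin{align*}
P_\zeta=P'_\zeta+P''_\zeta,\qquad P'_\zeta(h)=\min\big(P_\zeta(h),e^\epsilon\bar P(h)\big),\qquad\sum_hP''_\zeta(h)\le\delta.
\end{align*}
Split $\hat P=\hat P'+\hat P''$ and $\bar P=\bar P'+\bar P''$ accordingly. For each $h$, which we suppress, the reverse triangle inequality in $\R^2$ gives
\begin{align*}
\Big(\sqrt{\hat P}-\sqrt{\bar P}\Big)^2\le\Big(\sqrt{\hat P'}-\sqrt{\bar P'}\Big)^2+\Big(\sqrt{\hat P''}-\sqrt{\bar P''}\Big)^2\le\frac{(\hat P'-\bar P')^2}{\bar P'}+\hat P''+\bar P''.
\end{align*}
If $\bar P'=0$, then $\hat P'=0$ almost surely and the fraction is read as zero. Since $\hat P'$ is an average of $r$ independent copies of $P'_\zeta$,
\begin{align*}
\E(\hat P'-\bar P')^2\le\frac1r\,\E_\zeta\big[(P'_\zeta)^2\big]\le\frac{e^\epsilon\bar P\,\bar P'}{r}.
\end{align*}
A variance is at most the mean squared deviation from any constant. Summing over $h$ therefore gives $\sum_h\Var_i(\Phi_h)\le e^\epsilon/r+2\delta$, and the claim follows from \eqref{eq:es}. \qed

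\subsection{Proof of Lemma \ref{lem:gap}}
\label{app:gap}

Write $(p,i)$ for the value $(p,\sin^2(\pi i/2R))$ of $\theta_j$, and $P_{p,i}$ for the corresponding law of $\Omega_j$. Put
\begin{align*}
\hat g(\Omega_j)=\E[g(\theta_j)\mid\Omega_j],\qquad \mathcal{E}(p,i)=\E_{\Omega_j\sim P_{p,i}}\big(g(p,i)-\hat g(\Omega_j)\big)^2.
\end{align*}
For a single view, the Hellinger affinity between the laws under $(p,i-1)$ and $(p,i)$ is $\cos(\pi/2R)$, by the formula for the cosine of a difference. Affinity is multiplicative, so the total variation distance satisfies
\begin{align*}
\mathrm{TV}(P_{p,i-1},P_{p,i})\le\sqrt{1-\cos^{2N}(\pi/2R)}\le\sqrt N\sin(\pi/2R)\le\tfrac12.
\end{align*}
The pointwise minimum of these two laws thus has mass at least $1/2$. Integrating the inequality $(u-w)^2+(u'-w)^2\ge(u-u')^2/2$ against this minimum, we obtain
\begin{align*}
\big(g(p,i)-g(p,i-1)\big)^2\le4\big(\mathcal{E}(p,i)+\mathcal{E}(p,i-1)\big).
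\end{align*}
At $i=0$ every view is erased, so $(g(p,0)-g_0)^2=\mathcal{E}(p,0)$, where $g_0=\hat g(\bot,\dots,\bot)$ does not depend on $p$. Now $g(p,i)-g_0$ is a sum of at most $R+1$ of these differences. By the Cauchy--Schwarz inequality,
\begin{align*}
\big(g(p,i)-g_0\big)^2\le8(R+1)\sum_{i'=0}^R\mathcal{E}(p,i').
\end{align*}
Averaging over uniform $(p,i)$ gives $\Var(g)\le8(R+1)^2\,\E\mathcal{E}(\theta_j)$. Since $\E\mathcal{E}(\theta_j)=\Var(g)-\Var(\hat g)$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:packing}}
\label{app:packing}

Let $\Omega=(\Omega_1,\dots,\Omega_m)$ record the $N$ views used to generate $S$. The pairs $(\theta_j,\Omega_j)$ are independent and identically distributed, and $S$ is independent of $\theta$ given $\Omega$. Define
\begin{align*}
\Xi(\Omega)=\E[\Phi(S)\mid\Omega],\qquad\Psi(\theta)=\E[\Phi(S)\mid\theta]=\E[\Xi(\Omega)\mid\theta].
\end{align*}
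Since $\Phi$ is a unit vector, $\E\|\Xi\|_2^2\le1$ and $\E\|\Psi\|_2^2\le1$. Stability, applied to each $D_\theta$, gives
\begin{align}
\E\|\Phi(S)-\Psi(\theta)\|_2^2\le\kappa.
\label{eq:term1}
\end{align}

Let $E_0$ be the projection of $L^2(\theta_1)$ onto the constants. For $J\subseteq[m]$, let $\Pi_J$ be the tensor product of $\mathrm{Id}-E_0$ on the coordinates in $J$ and $E_0$ on the others. These are mutually orthogonal projections on $L^2(\nu)$ that sum to the identity. Define $\Pi'_J$ on $L^2(\Omega)$ in the same way. Applying the projections to each component of $\Psi$, write
\begin{align*}
\Psi=\Psi^{\mathrm{low}}+\Psi^{\mathrm{high}},\qquad\Psi^{\mathrm{low}}=\sum_{|J|\le s}\Pi_J\Psi.
\end{align*}

\emph{The high-degree part is small.} Let $K:L^2(\Omega_1)\to L^2(\theta_1)$ be conditional expectation, so that $\Psi_h=K^{\otimes m}\Xi_h$. The operator $K$ fixes constants and maps mean-zero functions to mean-zero functions. Its adjoint is the operator in Lemma \ref{lem:gap}, so its norm $\rho$ on mean-zero functions satisfies $\rho^2\le1-1/(8(R+1)^2)$. It follows that $\Pi_J\Psi_h=K^{\otimes m}\Pi'_J\Xi_h$ and $\|\Pi_J\Psi_h\|_{L^2}\le\rho^{|J|}\|\Pi'_J\Xi_h\|_{L^2}$. Summing the squares over $h$ and over $|J|>s$ gives
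\begin{align}
\E\|\Psi^{\mathrm{high}}\|_2^2\le\rho^{2s}\le\exp\Big(-\frac{s}{8(R+1)^2}\Big).
\label{eq:term2}
\end{align}

\emph{The low-degree part is spread out.} Put $q=B(R+1)$, and take an orthonormal basis $1=\chi_0,\chi_1,\dots,\chi_{q-1}$ of $L^2(\theta_1)$. As $\theta_1$ is uniform, $\sum_{i\ge1}\chi_i^2=q-1$ at every point. The products $\prod_j\chi_{i_j}(\theta_j)$ with at most $s$ nonzero indices form an orthonormal basis of the range of $\sum_{|J|\le s}\Pi_J$. At every $\theta$, the sum of their squares is
\begin{align*}
\sum_{i\le s}\binom mi(q-1)^i\le\big(1+m(q-1)\big)^s\le(mq)^s.
\end{align*}
By the Cauchy--Schwarz inequality, $\Psi^{\mathrm{low}}_h(\theta)^2\le(mq)^s\,\E\Psi_h^2$ for every $\theta$. Therefore
\begin{align}
\E\sum_h\one(\theta\in G_h)\,\Psi^{\mathrm{low}}_h(\theta)^2\le\beta(mq)^s\sum_h\E\Psi_h^2\le\beta(mq)^s.
\label{eq:term3}
\end{align}

Finally, consider the seminorm $X\mapsto\big(\E\sum_h\one(\theta\in G_h)X_h^2\big)^{1/2}$ on random vectors indexed by $\mathcal{H}$. Its value at $\Phi(S)$ is the left side of \eqref{eq:packing}, and it is at most $(\E\|X\|_2^2)^{1/2}$. Apply the triangle inequality to $\Phi=(\Phi-\Psi)+\Psi^{\mathrm{high}}+\Psi^{\mathrm{low}}$, and use \eqref{eq:term1}, \eqref{eq:term2} and \eqref{eq:term3}. \qed

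\subsection{Proof of Lemma \ref{lem:hiding}}
\label{app:hiding}

For a node $v$ of height $\ell$, let $Y_v$ be the set of leaves of $Y$ in its subtree. Let $\mathcal{I}(v)$ be the family of sets $A\subseteq[\ell]$ for which the law of the bits on $Y_v$, generated from $t_v$ with pattern $A$, depends on $t_v$. We show by induction that $|\mathcal{I}(v)|\le|Y_v|$. At a leaf, the only pattern is the empty one, and it lies in $\mathcal{I}(v)$ exactly when $v\in Y$.

Let $\ell\ge1$ and $A'\subseteq[\ell-1]$, and let $i$ be the number of children $u$ of $v$ with $A'\in\mathcal{I}(u)$. The four subtrees are generated independently given the bits of the children. For a child $u$ with $A'\notin\mathcal{I}(u)$, the bits on $Y_u$ have a law that does not depend on any of those four bits. Hence, if $i=0$, neither $A'$ nor $A'\cup\{\ell\}$ lies in $\mathcal{I}(v)$. If $i=1$, then $A'\cup\{\ell\}\notin\mathcal{I}(v)$, because each of $b,b',1-b,1-b'$ is uniform for either value of $t_v$. So in every case at most $i$ of the two sets $A'$ and $A'\cup\{\ell\}$ lie in $\mathcal{I}(v)$. Summing over $A'$ gives
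\begin{align*}
|\mathcal{I}(v)|\le\sum_{u\text{ child of }v}|\mathcal{I}(u)|\le|Y_v|.
\end{align*}
At the root, this is the lemma. \qed

\subsection{Proof of Lemma \ref{lem:margin}}
\label{app:margin}

In hidden layer $\ell$, place the two units of \eqref{eq:recursion} for each node of height $\ell$. The linear operations in \eqref{eq:recursion} and \eqref{eq:leaves} are absorbed into the weights of the layer that follows them. The controls are nonnegative on $\mathcal{X}_0$, so $c_\ell$ can be carried to layer $\ell$ by a chain of units with weight one. This gives a network with $L$ hidden layers that equals $f_p$ on $\mathcal{X}_0$. The paths into a leaf value have total absolute weight $2$. Each step of \eqref{eq:recursion} adds $1$ to this total, and so does the subtraction of $c_{L+1}$. The path norm is therefore $L+3$.

For the margin, condition on $p$ and $(A,t,z)$. The rates $a_j$ are independent and have mean $1/2$, since $\Lambda$ is symmetric about $1/2$. Thus the signs $\xi_{j,p_j}$ are independent with means $z_{\lambda(j)}/2$. For each leaf $v$, Hoeffding's inequality gives
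\begin{align*}
\P(|F_v-z_v|>\eta)\le2\exp(-T\eta^2/8)=2e^{-16L}.
\end{align*}
Except with probability $2\cdot4^Le^{-16L}\le10^{-4}2^{-L}$, every leaf value is within $\eta$ of its bit. The map \eqref{eq:recursion} is $1$-Lipschitz in the maximum norm, so \eqref{eq:exact} then gives $|F_{\mathrm{root}}-4\eta t|\le\eta$, where we used $\Delta_L=4^{-k}=4\eta$. Since $c_{L+1}=2\eta$, we conclude that $yf_p(x)\ge\eta$. \qed

\subsection{Proof of Lemma \ref{lem:small}}
\label{app:small}

Suppose that $\nu(G_h)>B^{-Q/20}$. Then there is a rate vector $a$ for which $\{p:(p,a)\in G_h\}$ has density greater than $B^{-Q/20}$ in $[B]^m$. Fix this $a$, and let $p$ be uniform on that set.

Choose $J\subseteq[m]$ maximal under inclusion such that $\P(p_J=\sigma)\ge B^{-|J|/2}$ for some $\sigma\in[B]^J$. The empty set qualifies, so $J$ exists. Since $\P(p_J=\sigma)\le B^{-|J|+Q/20}$, we have $|J|\le Q/10$. From now on, condition on $p_J=\sigma$. By maximality, the conditional law satisfies
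\begin{align}
\P(p_I=\tau)\le B^{-|I|/2}\quad\text{for all }I\subseteq[m]\setminus J\text{ and }\tau\in[B]^I.
\label{eq:dense}
\end{align}
Let $\bar D$ be the mixture of the distributions $D_{(p,a)}$ under this law. Every component has its key in $G_h$, so $\err_{\bar D}(h)\le1/3$.

The triple $(A,t,z)$ is independent of $p$. Condition on it, and put $\mu_j=a_jz_{\lambda(j)}\in[0,1]$. Because $p_J$ is fixed, the rows of $\xi$ in $J$ are independent of the other rows under $\bar D$. The other rows have density $\E_p\prod_{j\notin J}(1+\mu_j\xi_{j,p_j})$ with respect to the uniform distribution. Let $p'$ be an independent copy of $p$. By \eqref{eq:dense}, the second moment of this density under the uniform distribution is
\begin{align*}
\E_{p,p'}\prod_{j\notin J}\big(1+\mu_j^2\one(p_j=p'_j)\big)\le\sum_{I\subseteq[m]\setminus J}\P(p_I=p'_I)\le(1+B^{-1/2})^m\le e^{1/100}.
\end{align*}
These rows are therefore within total variation distance $\frac12\sqrt{e^{1/100}-1}<0.06$ of uniform. Let $D^\circ$ be obtained from $\bar D$ by replacing them with independent uniform signs. Then $\mathrm{TV}(\bar D,D^\circ)<0.06$.

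Under $D^\circ$, the input is a randomized function of $A$ and of the bits on the leaves $Y=\lambda(J)$. We have $|Y|\le Q/10$, and $A$ is uniform on $Q$ patterns. By Lemma \ref{lem:hiding}, with probability at least $9/10$ the pattern is one for which $x$ and $y$ are conditionally independent. Given such a pattern, $h$ errs with probability exactly $1/2$. Hence $\err_{D^\circ}(h)\ge0.45$ and $\err_{\bar D}(h)\ge0.39$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

We first treat stable algorithms. Let $\mathcal{Z}=\mathcal{X}_0\times\{\pm1\}$ and $\mathcal{H}=\{\pm1\}^{\mathcal{X}_0}$. Call a distribution on $\mathcal{Z}$ \emph{admissible} if, for some $p$, it satisfies $yf_p(x)\ge\eta$ almost surely. By Lemma \ref{lem:margin}, admissible distributions are $(L,\gamma)$-separable for $\gamma\le\eta/(L+3)$.

\begin{lemma}
\label{lem:stable-lb}
Let $\mathcal{M}$ be a $1/4$-stable algorithm from $\mathcal{Z}^N$ to $\mathcal{H}$, where $N\ge1$. Suppose that on every admissible distribution it achieves error at most $1/4$ with probability at least $1/2$. Then $N>Q/50000$.
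\end{lemma}
\begin{proof}
Suppose that $N\le Q/50000$, so that in particular $N\le2^L$. Use the family of Section \ref{sec:family} with $R=\lceil\pi\sqrt N\rceil$, and the sets $G_h$ of Lemma \ref{lem:small}.

By Lemma \ref{lem:margin} and Markov's inequality, for at least a $0.99$ fraction of keys the event $yf_p(x)<\eta$ has $D_\theta$-probability at most $1/(100N)$. For such a key, let $D'_\theta$ be $D_\theta$ conditioned on the complementary event. Then $D'_\theta$ is admissible, and the laws of $N$ examples from $D_\theta$ and from $D'_\theta$ are within total variation distance $0.01$. So, given $S\sim D_\theta^N$, with probability at least $0.49$ the output has error at most $1/4$ on $D'_\theta$, and hence at most $0.26$ on $D_\theta$. It follows that
\begin{align}
\sqrt{\P\big(\theta\in G_{\mathcal{M}(S)}\big)}\ge\sqrt{0.99\cdot0.49}>0.69.
\label{eq:success}
\end{align}

Now apply Theorem \ref{thm:packing} with $\kappa=1/4$, $\beta=B^{-Q/20}$ and $s=1200N$. Since $R+1\le6\sqrt N$, the second term of \eqref{eq:packing} is at most $\exp(-1200/576)<0.13$. Since $R+1\le m$ and $m^2\le B$, we have $mB(R+1)\le B^2$. Also $Q/20\ge2500N\ge2s+1$, so the third term is at most $B^{-1/2}\le0.01$. The right side of \eqref{eq:packing} is thus at most $0.64$, contradicting \eqref{eq:success}.
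\end{proof}

Now take a learner as in Theorem \ref{thm:main}. Restrict its inputs to $\mathcal{Z}$ and its output classifier to $\mathcal{X}_0$. This preserves privacy, and it preserves accuracy on admissible distributions. Apply Lemma \ref{lem:stable} with $r=\lceil8ne^\epsilon\rceil$. Since $\delta\le1/(16n)$, we obtain a $1/4$-stable algorithm with the same accuracy on $N=nr\le9n^2e^\epsilon$ examples. Lemma \ref{lem:stable-lb} gives $n^2>e^{-\epsilon}Q/450000$, and $\sqrt{450000}<700$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Let $f\in\mathcal{F}_{L,d}$ separate $D$ with margin $\gamma$. We use the normalization of \cite{BK18,TKW19}. For a unit $v$, let $\mathscr{V}_v$ be the total absolute weight of the paths from the inputs to $v$, with $\mathscr{V}_u=1$ for an input $u$. Discard the units with $\mathscr{V}_v=0$, which vanish identically. Let $g_v$ be the pre-activation of $v$ divided by $\mathscr{V}_v$. Draw a unit $u$ of the preceding layer with probability $|w_{vu}|\mathscr{V}_u/\mathscr{V}_v$. By positive homogeneity,
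\begin{align*}
g_v(x)=\E_u[\sgn(w_{vu})\,x_u]\ \text{ in layer }1,\qquad g_v(x)=\E_u[\sgn(w_{vu})\,\phi(g_u(x))]\ \text{ in later layers.}
\end{align*}
In particular $|g_v|\le1$. The output unit, in layer $L+1$, satisfies $yg_{\mathrm{out}}(x)\ge\gamma$ almost surely.

We define random functions $\tilde g_v^{\,i}$ for $i\ge0$. Set $\tilde g_v^{\,0}=0$. For $i\ge1$ and $v$ in layer $1$, let $\tilde g_v^{\,i}$ be the average of $4^i$ independent copies of $\sgn(w_{vu})x_u$. In later layers, let $\tilde g_v^{\,i}$ be the sum over $j=1,\dots,i+1$ of the average of $6\cdot8^{i+1-j}$ copies of
\begin{align*}
\sgn(w_{vu})\big(\phi(\tilde g_u^{\,j})-\phi(\tilde g_u^{\,j-1})\big).
\end{align*}
Every copy uses a fresh draw of $u$ and fresh randomness below it.

We claim that $\E(\tilde g_v^{\,i}(x)-g_v(x))^2\le4^{-i}$ for each fixed $x$. This is clear for $i=0$ and in layer $1$. In later layers, the mean telescopes to $\E[\sgn(w_{vu})\phi(\tilde g_u^{\,i+1}(x))]$, so by induction the squared bias is at most $4^{-i-1}$. A copy with index $j$ has second moment at most $(2^{-j}+2^{-j+1})^2=9\cdot4^{-j}$. The variance is therefore at most
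\begin{align*}
\sum_{j=1}^{i+1}\frac{9\cdot4^{-j}}{6\cdot8^{i+1-j}}=\frac32\,4^{-i-1}\sum_{j=1}^{i+1}2^{-(i+1-j)}\le3\cdot4^{-i-1},
\end{align*}
which proves the claim.

For $v$ in layer $\ell$, the construction of $\tilde g_v^{\,i}$ makes at most $216^{\ell-1}16^i$ draws. This holds in layer $1$. If the bound in the preceding layer is $C\,16^j$ with $C\ge1$, then the number of draws is at most
\begin{align*}
\sum_{j=1}^{i+1}6\cdot8^{i+1-j}\big(1+C\,16^j+C\,16^{j-1}\big)\le\frac{27}{4}\,C\,16^{i+1}\sum_{j=1}^{i+1}2^{-(i+1-j)}\le216\,C\,16^i.
\end{align*}
The shape of the formula for $\tilde g_v^{\,i}$ depends only on $\ell$ and $i$. As a function of $x$, it is determined by one sign for each draw, together with the index of each input drawn. Hence $\tilde g_{\mathrm{out}}^{\,i}$ lies in a fixed set of at most $(2d)^{216^L16^i}$ functions, which does not depend on $f$.

Take $i=\lceil\log(2/\gamma)\rceil$. By Markov's inequality, $\P(y\tilde g_{\mathrm{out}}^{\,i}(x)\le0)\le1/4$ for almost every $(x,y)$. A majority vote over the signs of $\mathcal{O}(\log(2/\alpha))$ independent copies then has expected error at most $\alpha/2$ on $D$, by Hoeffding's inequality. Let $\mathcal{H}$ be the set of all possible such votes. It depends only on $L,d,\gamma,\alpha$, it contains a classifier of error at most $\alpha/2$, and
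\begin{align*}
\log|\mathcal{H}|=\mathcal{O}\big(216^L\gamma^{-4}\log(2d)\log(2/\alpha)\big).
\end{align*}
We finish with the generic private learner of \cite{KLNRS11}. For any finite class $\mathcal{H}$, it is $(\epsilon,0)$-private, and with probability at least $1-\beta$ it returns a classifier whose error is within $\alpha/2$ of the best in $\mathcal{H}$, given $\mathcal{O}\big((\log|\mathcal{H}|+\log(1/\beta))(\alpha^{-2}+(\alpha\epsilon)^{-1})\big)$ examples. \qed

\section{Further consequences}

\subsection{Replicable learners}
\label{app:replicable}

An algorithm is \emph{$\rho$-replicable} if, for every distribution, two runs with the same coins on independent samples $S,S'$ return the same output with probability at least $1-\rho$. Restricting the output to $\mathcal{X}_0$ preserves this property. The shared coins couple the two output distributions. Using $(\sqrt u-\sqrt{u'})^2\le|u-u'|$, we get
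\begin{align*}
\E\|\Phi(S)-\E\Phi(S)\|_2^2=\tfrac12\E\|\Phi(S)-\Phi(S')\|_2^2\le\E\,\mathrm{TV}\big(\mathcal{M}(S),\mathcal{M}(S')\big)\le\rho.
\end{align*}
A $1/4$-replicable learner is therefore $1/4$-stable, and Lemma \ref{lem:stable-lb} applies directly.

\subsection{Partial concept classes}
\label{app:partial}

Take $k$ and $d$ as in Corollary \ref{cor:superpoly} and its proof, with $L=\lfloor\sqrt\Gamma\rfloor$. For each $p\in[B]^m$, define a partial concept on $\mathcal{X}_0$ that equals $\sgn f_p(x)$ where $|f_p(x)|\ge\eta$ and is undefined elsewhere. On any set shattered by these concepts, $\mathcal{F}_{L,d}$ has Rademacher complexity at least $\eta/(L+3)\ge\gamma$. By Theorem \ref{thm:nonprivate}, the VC dimension is $\mathcal{O}(\Gamma^{5/2})$. There are at most $B^m$ concepts, so the Littlestone dimension is at most $m\log B=2^{\mathcal{O}(L)}$, and its iterated logarithm is $\mathcal{O}(\log^*\Gamma)$.

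The distributions realizable by this class are exactly the admissible ones, and the proof of Theorem \ref{thm:main} uses accuracy on no others. Hence every $(1,1/(16n))$-private learner for the class needs $n\ge\exp(\Omega(\log^2\Gamma))$ examples. As $\Gamma\to\infty$, this exceeds every polynomial in the VC dimension and $\log^*\mathrm{Ldim}$.

\end{document}
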